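# Demand Response with Arbitrary Cost Curves: A Universally Truthful Auction Approach

Claude

*Autonomous unpublished manuscript*

***Abstract*—A demand response auction buys at least $D$ units of load reduction from $M\ge2$ selfish agents. Known truthful approximation schemes for this problem either restrict each agent to a single offer or bound the social cost only additively. This paper lets every agent hold an arbitrary private non-decreasing cost curve on $\{0,\dots,D\}$, with $L$-bit integer values, accessed through value queries. We design an auction that is truthful, is individually rational, and meets the target for every outcome of its coin tosses. Its expected social cost is at most $1+\epsilon$ times the optimum, and its expected running time is polynomial in $M$, $\log D$, $L$ and $1/\epsilon$. We also prove that the time bound cannot be made worst-case. With two agents and $L$ at least a constant multiple of $\log(\rho D)$, every deterministic or universally truthful auction with expected ratio $\rho$ makes at least $D-1$ queries in some run. The main tool is a random perturbation of the binary digits of the reported costs.**

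## I. Introduction

When a power grid expects a shortage, it can pay data centers, microgrids and storage devices to reduce their net consumption. Only the participants know what such reductions cost, so the grid runs a procurement auction. The auction should elicit true costs, cover the shortage cheaply, and be efficiently computable.

Zhou, Li, Wu and Chen [1] study the case in which agent $m$ offers one fixed quantity at a private price $b_m$. Their main theorem gives an auction that is truthful in expectation, runs in expected polynomial time, and has expected social cost at most $\mathrm{OPT}+\epsilon\max_m b_m$. One expensive losing bid can make this error much larger than the optimum. For single offers, the weakness is removed by deterministic truthful $(1+\epsilon)$-approximations [2], [3].

A single offer, however, describes few real participants. A data center can defer batch jobs, then switch off servers, and finally start a generator. Its cost is a curve with jumps and with both convex and concave parts, and the breakpoints are as private as the prices. The monotonicity arguments of [2], [3] do not cover such bids. The maximal-in-distributional-range (MIDR) method of [1] handles multi-parameter bids, but it is known to fail at multiplicative guarantees for covering problems [4], [5].

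This paper strengthens the theorem of [1] in three respects at once. **First**, a bid is any non-decreasing curve with $L$-bit integer values, and the expected running time is only logarithmic in the number of quantities. **Second**, the expected social cost is at most $(1+\epsilon)\mathrm{OPT}$. **Third**, truthful bidding remains dominant for an agent who sees the coin tosses. To our knowledge, no truthful multiplicative approximation scheme was previously known for general cost curves, even with truthfulness in expectation.

The auction attaches a small random surcharge to each binary digit of each agent's cost. An agent's quantity is decided by an optimization problem that contains every surcharge except its own. The surcharges make these problems exactly solvable in expected polynomial time. They also increase with the cost, so omitting one can only push that agent to supply more. The separately chosen quantities therefore always cover the target, and random agent weights make the surplus cheap.

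Sec. II discusses earlier work and Sec. III states the model. Sec. IV solves the perturbed problems, and Sec. V builds the auction. Sec. VI treats network constraints and payments, Sec. VII proves the lower bound, and Sec. VIII concludes.

## II. Related Work

Briest *et al.* [2] give a deterministic truthful fully polynomial-time approximation scheme (FPTAS) for reverse multi-unit auctions with single-minded sellers. For demand response with a backup source, Zhang *et al.* [6] obtain a truthful-in-expectation 2-approximation. Chen *et al.* [3] improve it to a deterministic truthful FPTAS, again with one offer per agent. Kothari *et al.* [7] allow piecewise supply curves, but their auction is only approximately truthful.

Dughmi and Roughgarden [4] use smoothed analysis to turn an FPTAS for a packing problem into a truthful-in-expectation FPTAS. For covering problems they obtain an additive guarantee, and they identify the MIDR barrier mentioned above. Minooei and Swamy [5] give truthful multi-parameter mechanisms for facility location and vertex cover, with constant or larger ratios. Table I compares the results closest to ours.

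| | Private information | Truthfulness | Social cost |
|---|---|---|---|
| [1] | one price | in expectation | additive error |
| [6] | one offer | in expectation | ratio 2 |
| [2], [3] | one offer | deterministic | ratio $1+\epsilon$ |
| [7] | piecewise curve | approximate | ratio $1+\epsilon$ |
| [4], covering | explicit cost vector | in expectation | additive error |
| this paper | any non-decreasing $L$-bit curve | universal | expected ratio $1+\epsilon$ |

TABLE I. Auctions for social cost minimization.

For *selling* identical units to bidders with general valuations, Dobzinski and Dughmi [8] give a truthful-in-expectation FPTAS. Vöcking [9] gives a universally truthful scheme that is polynomial for each fixed $\epsilon$. Complementing a procurement instance into a selling instance turns these guarantees into additive ones.

Several of our ingredients have precedents. Using a different affine optimizer for each bidder is Vöcking's *subjective VCG* [9]. His auction lets bidders drop out when the optimizers disagree, which a covering constraint does not permit. We instead make every agent err towards supplying more, as the threshold mechanisms of [5] do for vertex cover. Exact optimization of perturbed binary programs goes back to Beier and Vöcking [10] and Röglin and Teng [11]. Our Lemma 3 adapts Ta-Shma's injection proof [12] of the isolation lemma [13]. The last step of our lower bound uses the link between price menus and value queries developed by Dobzinski [14].

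## III. System Model and Preliminaries

There are $M\ge2$ agents and an integer target $D\ge2$. Write $[M]=\{1,\dots,M\}$ and $Q=\{0,\dots,D\}$. A *cost curve* is a non-decreasing function $v:Q\to\{0,\dots,2^L-1\}$ with $v(0)=0$. The word length $L$ is public.

Agent $m$ has a private curve $v_m$ and submits a curve $b_m$. The auctioneer accesses the bid through *value queries*, each of which returns $b_m(q)$ for one $q$. It assigns a quantity $y_m$ and a payment $p_m$, and the agent's utility is $p_m-v_m(y_m)$.

**Definition (Universal truthfulness):** A deterministic auction is *truthful* if bidding $v_m$ maximizes the utility of each agent $m$, whatever the other bids are. A randomized auction is *universally truthful* if it is a bid-independent distribution over deterministic truthful auctions.

**Definition (Individual rationality):** An auction is *individually rational* if a truthful agent never has negative utility.

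**Social Cost Minimization.** An auction must always output a vector in
$$\mathcal F=\Big\{x\in Q^M:\sum_{m}x_m\ge D\Big\}.$$
As in [1], exceeding the target is allowed. The benchmark is
$$\mathrm{OPT}=\min_{x\in\mathcal F}\sum_m v_m(x_m).\tag{1}$$

We rely on two properties of $\mathcal F$:

◇ *Upward closure.* If $x\in\mathcal F$ and $x\le x'\in Q^M$, then $x'\in\mathcal F$.

◇ *No monopoly.* For every $i$, some $x\in\mathcal F$ has $x_i=0$.

Sec. VI-A shows how capacities and stand-by generators fit this model. Running times count queries and arithmetic operations on numbers of $O(L+\log(MD/\epsilon))$ bits. We take $\epsilon\in(0,1]$ and assume that $1/\epsilon$ is an integer, decreasing $\epsilon$ by at most a factor of two if necessary. The following integer parameters are used throughout.

| Symbol | Value | Role |
|---|---|---|
| $\Lambda$ | $4ML$ | largest surcharge per unit of cost |
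| $S$ | $3M(\Lambda+1)/\epsilon$ | number of possible agent weights |
| $A$ | $3(S+\Lambda)/\epsilon$ | base weight |
| $B$ | $A+S+\Lambda=(1+\epsilon/3)A$ | bound on weight plus surcharge |
| $W$ | $4MB=O(M^3L/\epsilon^2)$ | number of rounding levels |

## IV. The Smoothed Exact Algorithm

Sec. IV-A defines one perturbed problem per agent. Sec. IV-B approximates it when some leading digits of the costs are prescribed. Sec. IV-C solves it exactly by fixing the digits one at a time.

### A. The Perturbed Problems

For each $m\in[M]$ and $0\le k<L$, draw independently and uniformly
$$w_m\in\{A+1,\dots,A+S\},\qquad \beta_{m,k}\in\{4Mk2^k+1,\dots,4M(k+1)2^k\}.\tag{2}$$
For an integer $t=\sum_{k<L}d_k(t)2^k$ with binary digits $d_k(t)$, define the *surcharge* and the *perturbed cost*
$$\nu_m(t)=\sum_{k<L}\beta_{m,k}\,d_k(t),\qquad \phi_m(t)=w_mt+\nu_m(t).$$

**Lemma 1:** For every outcome of (2):

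(a) $\nu_m$ is strictly increasing.

(b) $0\le\nu_m(t)\le\Lambda t$, and hence $At\le w_mt\le\phi_m(t)\le Bt$.

(c) If $2^h$ divides $s$ and $0\le t<2^h$, then $\phi_m(s+t)=\phi_m(s)+\phi_m(t)$.

*Proof:* Passing from $t$ to $t+1$ sets one digit $k$ and clears all lower digits. Since $\sum_{j<k}\beta_{m,j}\le4Mk(2^k-1)<\beta_{m,k}$, part (a) follows. Part (b) holds because $0<\beta_{m,k}\le\Lambda2^k$. In (c), the nonzero digits of $s$ and $t$ occupy disjoint positions. □

Define a *reference objective* $F$, and an objective $F_i$ for each agent $i$:
$$F(x)=\sum_m\phi_m(b_m(x_m)),\qquad F_i(x)=F(x)-\nu_i(b_i(x_i)).\tag{3}$$
For the rest of this section, fix the bids, an agent $i$ and a cap $\kappa\in\{0,D\}$. The problem to be solved is
$$\text{Minimize } F_i(x)\quad\text{subject to } x\in X=\{x\in\mathcal F:x_i\le\kappa\}.\tag{4}$$
The set $X$ is nonempty because there is no monopoly. Let $f^*$ be the optimal value.

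List the $N=(M-1)L$ *positions* $(m,k)$ with $m\ne i$ in order of decreasing *significance* $k$, breaking ties by $m$. Let $\sigma(x)\in\{0,1\}^N$ list the digits $d_k(b_m(x_m))$ in this order, and let $\beta_j$ be the coefficient of the $j$-th position. Then
$$F_i(x)=\sum_m w_mb_m(x_m)+\sum_{j=1}^N\beta_j\sigma_j(x).\tag{5}$$
A vector $x$ *matches* a binary string $\pi$ if $\pi$ is a prefix of $\sigma(x)$. Let $f(\pi)$ be the minimum of $F_i$ over the matching vectors in $X$, or $\infty$ if there is none. For strings of length $\ell\ge1$, we write $h$ for the significance of position $\ell$.

### B. An Approximation Algorithm for a Fixed Prefix

In the *offer problem*, every agent has an explicit list of offers. Each offer is a quantity with a non-negative integer *score*. We must select one offer per agent so that the quantities lie in $\mathcal F$ and the total score is minimum.

The usual knapsack dynamic program solves this problem. For each $m$ and $s$, it stores the largest quantity that agents $1,\dots,m$ can supply with total score exactly $s$. With $n$ offers and all total scores below $T$, it takes $O(nT)$ operations.

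**Lemma 2:** Given a nonempty string $\pi$, we can either determine that $f(\pi)=\infty$ or find a matching vector $x^\pi\in X$ with
$$F_i(x^\pi)<f(\pi)+2^{h-1}.$$
For every outcome of (2), this takes $O(MW\log D)$ queries and $O(M^2W^2+MWL\log D)$ operations.

*Proof:* Put $\theta=2^{h-1}/M$, so that $W\theta=B2^{h+1}$.

For $m\ne i$, the string $\pi$ fixes the digits of $b_m(x_m)$ of significance at least $h_m$, where $h_m\in\{h,h+1\}$. Thus $x$ matches $\pi$ exactly when, for all $m\ne i$,
$$x_m\in I_m=\{q\in Q:s_m\le b_m(q)<s_m+2^{h_m}\}.$$
Here $s_m$ is the multiple of $2^{h_m}$ specified by $\pi$. Each $I_m$ is an interval and is found by binary search. If one of them is empty, then $f(\pi)=\infty$. Otherwise define the *residual* on $I_m$ by
$$r_m(q)=\phi_m(b_m(q))-\phi_m(s_m)=\phi_m(b_m(q)-s_m).$$
By Lemma 1, it is non-decreasing and lies in $[0,W\theta)$.

Next, find by binary search the least $q_0\le\kappa$ for which the vector $\bar x$ with $\bar x_i=q_0$ and $\bar x_m=\max I_m$ for $m\ne i$ lies in $\mathcal F$. If there is none, upward closure gives $f(\pi)=\infty$. Otherwise it shows that every matching $x\in X$ has $x_i\ge q_0$. Put $r_i(q)=w_i(b_i(q)-b_i(q_0))$. For a constant $C$, all matching $x\in X$ satisfy
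$$F_i(x)=C+\sum_m r_m(x_m),$$
and all these residuals are non-negative.

Let $x^*$ attain $f(\pi)$. The total residual of $\bar x$ is below $MW\theta$, so
$$x_i^*\in I_i=\{q:q_0\le q\le\kappa,\ r_i(q)<MW\theta\}.$$

For every $m\in[M]$, give $q\in I_m$ the score $\lfloor r_m(q)/\theta\rfloor$. For each score that occurs, create an offer from the largest quantity in $I_m$ with that score. Scores are below $W$ for $m\neq i$ and below $MW$ for $i$. Hence there are fewer than $2MW$ offers, each found by one binary search, and all total scores are below $2MW$.

Raising each coordinate of $x^*$ to the offer with the same score gives a feasible selection. An optimal selection $x^\pi$ therefore exists, and its total score is at most that of $x^*$. It lies in $X$, matches $\pi$, and satisfies
$$F_i(x^\pi)<C+\theta\sum_m\Big\lfloor\frac{r_m(x^\pi_m)}{\theta}\Big\rfloor+M\theta\le f(\pi)+2^{h-1}.$$
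Evaluating $\phi_m$ takes $O(L)$ operations, and the dynamic program takes $O(M^2W^2)$. □

### C. An Exact Algorithm for the Perturbed Problems

**Definition (Close string):** A string $\pi$ of length $\ell\ge1$ is *close* if $f(\pi)<f^*+2^h$.

**Lemma 3:** For each $1\le\ell\le N$, the expected number of close strings of length $\ell$ is less than 3.

*Proof:* Condition on all random variables except $\beta=(\beta_1,\dots,\beta_\ell)$. This vector is uniform on an integer box $\Omega$, in which a position of significance $k$ has $4M2^k$ possible values. By (5), for strings of length $\ell$,
$$f(\pi)=f_\beta(\pi):=\langle\beta,\pi\rangle+g(\pi),$$
where $g$ does not depend on $\beta$. Use this formula to define $f_\beta$ for every $\beta\in\mathbb Z^\ell$.

Map each pair $(\beta,\pi)$, with $\beta\in\Omega$ and $\pi$ close under $\beta$, to the vector $\beta'$ given by
$$\beta'_j=\beta_j+2^h(1-2\pi_j).$$
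If a string $\pi'$ differs from $\pi$ in $d\ge1$ positions, then
$$f_{\beta'}(\pi')-f_{\beta'}(\pi)=f_\beta(\pi')-f_\beta(\pi)+d\,2^h>0.$$
So $\pi$ is the unique minimizer of $f_{\beta'}$. The vector $\beta'$ therefore determines $\pi$, and then $\beta$. Hence the map is injective.

Its image lies in the box $\Omega'$ obtained by extending every side of $\Omega$ by $2^h$ at both ends. The first $\ell$ positions all have significance at least $h$, and fewer than $M$ of them share any one significance. The expected number of close strings is thus at most
$$\frac{|\Omega'|}{|\Omega|}\le\prod_{k\ge h}\Big(1+\frac{2^{h+1}}{4M2^k}\Big)^M\le\exp\Big(\sum_{k\ge h}2^{h-k-1}\Big)=\exp(1)<3.\qquad\square$$

**Algorithm 1** An Exact Algorithm for Problem (4)

1. Let $\mathcal P(0)$ contain only the empty string.
2. For $\ell=1,\dots,N$, with $h$ the significance of position $\ell$:
   - Apply Lemma 2 to both one-digit extensions of each string in $\mathcal P(\ell-1)$, and discard the extensions with $f=\infty$.
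   - Let $U$ be the least value of $F_i(x^\pi)$ over the remaining extensions $\pi$.
   - Let $\mathcal P(\ell)$ consist of those with $F_i(x^\pi)\le U+2^{h-1}$.
3. Return the first vector that attained $U$ in round $N$.

**Theorem 1:** Algorithm 1 always returns an optimal solution of (4). In expectation it applies Lemma 2 at most $6N$ times.

*Proof:* Fix an optimal solution $x^*$. We show by induction that $\mathcal P(\ell)$ contains the prefix $\pi^*$ of $\sigma(x^*)$ of length $\ell$. This is clear for $\ell=0$. In round $\ell\ge1$, the induction hypothesis ensures that $\pi^*$ is examined. Since $f(\pi^*)=f^*$,
$$f^*\le U\le F_i(x^{\pi^*})<f^*+2^{h-1}\le U+2^{h-1}.\tag{6}$$
So $\pi^*$ is kept. In round $N$ we have $h=0$. As $U$ and $f^*$ are integers, (6) then gives $U=f^*$.

Every $\pi\in\mathcal P(\ell)$ with $\ell\geq1$ satisfies $f(\pi)\le U+2^{h-1}<f^*+2^h$, so it is close. Lemma 3 gives $E|\mathcal P(\ell)|<3$. Round $\ell$ applies Lemma 2 exactly $2|\mathcal P(\ell-1)|$ times, and the bound follows. □

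## V. A Universally Truthful Demand-Response Auction

The auction decides each agent's quantity from that agent's own objective $F_i$. We prove in turn that it is truthful, that the quantities cover the target, and that their expected cost is nearly optimal.

**Algorithm 2** The Auction

1. Draw the weights and coefficients in (2), once for all agents.
2. For each agent $i$:
   - Run Algorithm 1 with $\kappa=D$ to obtain $z$, and with $\kappa=0$ to obtain $z'$.
   - Assign $y_i=\max\{q\in Q:b_i(q)=b_i(z_i)\}$, found by binary search.
   - Pay $p_i=b_i(y_i)+\big(F_i(z')-F_i(z)\big)/w_i$.

For the analysis, define
$$R_i(q)=\min\Big\{\sum_{m\ne i}\phi_m(b_m(x_m)):x\in\mathcal F,\ x_i=q\Big\}.$$
This function is finite and non-increasing. It depends on neither $b_i$ nor $w_i$.

Raising $z_i$ to $y_i$ keeps $z$ in $\mathcal F$ and leaves $F_i(z)$ unchanged. Therefore
$$w_ib_i(y_i)+R_i(y_i)=F_i(z)=\min_{q\in Q}\big[w_ib_i(q)+R_i(q)\big].\tag{7}$$

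**Lemma 4:** For every outcome of (2), Algorithm 2 is truthful and individually rational. Payments are non-negative, and an agent with $y_i=0$ is paid nothing.

*Proof:* Since $F_i(z')=R_i(0)$, equation (7) gives $p_i=(R_i(0)-R_i(y_i))/w_i$. This proves the claims on payments. The utility of agent $i$ is
$$\frac{R_i(0)-\big[w_iv_i(y_i)+R_i(y_i)\big]}{w_i}.$$
Its bid affects this expression only through $y_i$. By (7), bidding $v_i$ minimizes the bracket over all of $Q$. The bracket equals $R_i(0)$ at quantity $0$, so the truthful utility is non-negative. □

Let $x^\circ$ be the lexicographically first minimizer of the reference objective $F$ over $\mathcal F$. It is used only in the analysis.

**Lemma 5:** For all bids and every outcome of (2), we have $y\ge x^\circ$. In particular, $y\in\mathcal F$.

*Proof:* Fix $i$, and let $z$ be the minimizer of $F_i$ used for this agent. We have $F(x^\circ)\le F(z)$ and $F_i(x^\circ)\ge F_i(z)$. Subtracting and using (3) gives
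$$\nu_i(b_i(x_i^\circ))\le\nu_i(b_i(z_i)).$$
By Lemma 1(a), $b_i(x_i^\circ)\le b_i(z_i)$. Since $b_i$ is non-decreasing, $y_i$ is the largest quantity whose cost is at most $b_i(z_i)$. Hence $x_i^\circ\le y_i$. □

Near a tie, many agents may supply more than $x^\circ$ requires. However, omitting an agent's surcharge changes its objective by no more than a change of $\Lambda$ in its weight would, and the weight ranges over $S\gg\Lambda$ values. The next proof turns this into a telescoping sum.

**Theorem 2:** Under truthful bidding, $E\big[\sum_iv_i(y_i)\big]\le(1+\epsilon)\mathrm{OPT}$. Moreover, $v_i(y_i)\le(1+\epsilon/3)\mathrm{OPT}$ for every agent and every outcome of (2).

*Proof:* By Lemma 1(b), the minima of $F$ and of each $F_i$ over $\mathcal F$ are at most $B\cdot\mathrm{OPT}$. Consequently,
$$v_i(y_i)\le\frac BA\,\mathrm{OPT},\qquad\sum_mv_m(x_m^\circ)\le\frac BA\,\mathrm{OPT}.\tag{8}$$
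The first inequality is the second claim of the theorem.

Fix $i$ and condition on all random variables except $w_i$. For integers $w\ge A$, put
$$G(w)=\min_{q}\big[wv_i(q)+R_i(q)\big],\qquad H(w)=\min_q\big[wv_i(q)+\nu_i(v_i(q))+R_i(q)\big].$$
Both functions are non-decreasing, and $G\le H$.

When $w_i=w$, the quantity $y_i$ attains $G(w)$ by (7), and $x_i^\circ$ attains $H(w)$ by the definition of $F$. Using these quantities as candidates in $G(w-1)$ and $H(w+1)$ gives
$$v_i(y_i)\le G(w)-G(w-1),\qquad v_i(x_i^\circ)\ge H(w+1)-H(w).$$
Summing over $w=A+1,\dots,A+S$, we obtain
$$\begin{aligned}S\cdot E_{w_i}\big[v_i(y_i)-v_i(x_i^\circ)\big]&\le G(A+S)-G(A)-H(A+S+1)+H(A+1)\\&\le H(A+1)-G(A).\end{aligned}\tag{9}$$

Let $q$ attain $G(A)$. Then $Av_i(q)\le G(A)\le B\cdot\mathrm{OPT}$. Using $q$ as a candidate in $H(A+1)$ gives
$$H(A+1)-G(A)\le v_i(q)+\nu_i(v_i(q))\le(\Lambda+1)\frac BA\,\mathrm{OPT}.\tag{10}$$

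Now remove the conditioning, sum over $i$, and combine (8)–(10):
$$E\Big[\sum_iv_i(y_i)\Big]\le\frac BA\Big(1+\frac{M(\Lambda+1)}{S}\Big)\mathrm{OPT}=\Big(1+\frac\epsilon3\Big)^2\mathrm{OPT}\le(1+\epsilon)\mathrm{OPT}.\qquad\square$$

**Theorem 3 (Main theorem):** Let $M\ge2$ agents have private non-decreasing cost curves $v_m:\{0,\dots,D\}\to\{0,\dots,2^L-1\}$ with $v_m(0)=0$, and let bids be accessed through value queries. Algorithm 2 has the following properties.

(i) It is universally truthful and individually rational, and it always procures at least $D$ units.

(ii) Under truthful bidding, its expected social cost is at most $(1+\epsilon)\mathrm{OPT}$.

(iii) On every bid profile, it computes all quantities and payments with an expected
$$O\big(M^6L^2\epsilon^{-2}\log D\big)\text{ queries and }O\big(M^{10}L^3\epsilon^{-4}+M^6L^3\epsilon^{-2}\log D\big)\text{ operations}.$$

All expectations are over the auction's own coin tosses.

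*Proof:* Lemmas 4 and 5 give (i), and Theorem 2 gives (ii). The auction runs Algorithm 1 exactly $2M$ times. By Theorem 1, it applies Lemma 2 an expected $O(M^2L)$ times, and this dominates its other work. Substituting $MW=O(M^4L/\epsilon^2)$ in Lemma 2 gives (iii). □

The social cost is never below $\mathrm{OPT}$. By Markov's inequality, running the auction with accuracy $\epsilon\delta$ therefore gives cost at most $(1+\epsilon)\mathrm{OPT}$ with probability at least $1-\delta$.

## VI. Extensions and Discussions

### A. Capacities and Stand-by Generation

Suppose agents have private capacities within which the target can be met. Choose $L$ so that $2^L-1$ exceeds twice a public upper bound on the total cost of operating within capacity. An agent then reports $2^L-1$ for quantities it cannot deliver. By the second claim of Theorem 2, no such quantity is ever assigned under truthful bidding.

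A stand-by generator is one more agent, whose curve the grid enters itself. A non-decreasing penalty for missing part of the target is handled in the same way.

This covers the model of [1] with integer data. An offer of $e_m$ units becomes a curve that is constant on $0<q\le e_m$. Since $y_m$ is the largest quantity with its cost, the offer is either rejected or accepted for $\min\{e_m,D\}$ units. In [1] the offers together cover the target, so $\mathrm{OPT}$ is at most $M$ times the largest price. Running our auction with accuracy $\epsilon/M$ thus recovers the additive bound of [1, Theorem 5].

### B. General Covering Constraints

**Theorem 4:** Let $\mathcal F\subseteq Q^M$ be any public upward-closed set with no monopoly. Suppose a deterministic algorithm solves its offer problem, or reports infeasibility, in time polynomial in the input length and the largest score. Then Algorithm 2 is universally truthful and individually rational, always outputs a vector in $\mathcal F$, and has expected ratio at most $1+\epsilon$. Its expected running time is polynomial in $M$, $\log D$, $L$, $1/\epsilon$ and the description length of $\mathcal F$.

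*Proof:* Beyond upward closure and the absence of a monopoly, the form of $\mathcal F$ was used only in Lemma 2, to test membership and to solve the offer problem. A membership test is an offer problem with one offer per agent. The offer problems in Lemma 2 have $O(MW)$ offers and scores below $MW$. □

A deterministic FPTAS for the offer problem meets this hypothesis. If all total scores are below $T$, then accuracy $1/T$ forces an exact answer.

As an example, consider a radial distribution network, given as a rooted tree whose leaves are the agents. Leaf $m$ delivers $x_m$ units. An internal node $u$ that receives $t$ units from its children delivers $g_u(t)\in\{0,\dots,t\}$. The function $g_u$ is public, non-decreasing and computable in polynomial time, and it models losses and line limits. Each node must deliver at least its own target $D_u$.

The resulting feasible set is upward closed. To solve its offer problem, store for each node and total score the largest delivery that satisfies all targets in the subtree, merging children one at a time. Theorem 4 therefore applies whenever no agent is indispensable.

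### C. Total Payment

Let $\mathrm{OPT}_{-i}$ be the optimum of (1) with $x_i=0$. The exact VCG auction pays a total of $\Pi=\mathrm{OPT}+\sum_i(\mathrm{OPT}_{-i}-\mathrm{OPT})$.

**Corollary 1:** Under truthful bidding, $E[\sum_ip_i]\le(1+(M+1)\epsilon)\Pi$.

*Proof:* Put $\gamma=B/A=1+\epsilon/3$. Lemma 1(b) gives $F_i(z')\le B\cdot\mathrm{OPT}_{-i}$ and $F_i(z)\ge A\cdot\mathrm{OPT}$. Since $A\le w_i\le B$,
$$p_i-v_i(y_i)\le\gamma\,\mathrm{OPT}_{-i}-\mathrm{OPT}/\gamma\le\gamma(\mathrm{OPT}_{-i}-\mathrm{OPT})+\epsilon\,\mathrm{OPT}.$$
Sum over $i$, apply Theorem 2, and use $\mathrm{OPT}\le\Pi$. □

## VII. Performance Limits

The single-offer auctions of [2], [3] are deterministic and run in worst-case polynomial time. With general curves and value queries, an efficient universally truthful auction can have neither property, even if it accepts a large approximation ratio.

**Theorem 5:** Let $M=2$, let $\rho\ge1$ be an integer, and suppose $2^L>32\rho^2D^2(D+1)^2$. Consider a universally truthful auction that always meets the target and has expected social cost at most $\rho\cdot\mathrm{OPT}$ on every profile. With probability at least $1/2$, the deterministic auction it draws makes at least $D-1$ value queries on some profile. In particular, every deterministic truthful auction with ratio $\rho$ needs $D-1$ queries in the worst case.

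*Proof:* Put $\mu=4\rho D(D+1)$ and $\Gamma=2\mu^2<2^L$. For $a\in Q$, define the curves
$$s_a(q)=\begin{cases}q&q\le a,\\ \Gamma&q>a,\end{cases}\qquad t_a(q)=\mu\max\{0,\,q-(D-a)\},\qquad\lambda(q)=2\mu q.$$

On the profile $(s_a,t_a)$, the optimum is at most $D$. Assigning more than $D-a$ to agent 2 costs at least $\mu$, so it has probability at most $\rho D/\mu=1/(4(D+1))$.

On the profile $(s_a,\lambda)$, the optimum is at most $2\mu D$. Assigning more than $a$ to agent 1 costs at least $\Gamma$, so it has probability at most $2\rho\mu D/\Gamma=1/(4(D+1))$.

With probability at least $1/2$, none of these $2(D+1)$ events occurs. Fix a deterministic truthful auction for which none occurs.

*Claim:* On $(s_a,\lambda)$, agent 1 is assigned exactly $a$.

*Proof:* Let agent 2 be assigned $q$ on $(s_a,t_a)$ and $q'$ on $(s_a,\lambda)$. Adding its two truthfulness inequalities gives $(\lambda-t_a)(q')\le(\lambda-t_a)(q)$. The function $\lambda-t_a$ is strictly increasing, so $q'\le q\le D-a$. Agent 1 must therefore supply at least $a$. By our choice of auction, it supplies at most $a$. □

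Now fix the bid $\lambda$ of agent 2. By truthfulness, the payment to agent 1 depends only on its quantity $a$; call it $P(a)$. By the claim, agent 1 can obtain every $a\in Q$.

An agent with curve $s_a$, $a\ge1$, does not gain by bidding $s_{a-1}$, so $P(a)\ge P(a-1)+1$. An agent with curve $s_0$ does not gain by bidding $s_a$, so $P(a)\le P(0)+\Gamma$. Hence
$$c(q)=\lceil P(q)-P(0)\rceil$$
is a strictly increasing cost curve.

For $a\ge1$, let $c_a$ be $c$ with its value at $a$ lowered by one. This is still a cost curve. An agent with curve $c_a$ has utility above $P(0)$ at quantity $a$, and at most $P(0)$ at every other quantity. Truthfulness therefore forces the auction to assign it $a$.

Run the auction on $(c,\lambda)$, and let $a_0$ be the quantity of agent 1. Suppose that $c(a)$ is not queried for some $a\in\{1,\dots,D\}\setminus\{a_0\}$. Then the run on $(c_a,\lambda)$ is identical and assigns $a_0\ne a$, a contradiction. So at least $D-1$ queries are made. □

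Theorems 3 and 5 are consistent, because the hard profile in Theorem 5 depends on the coin tosses.

## VIII. Conclusions

Demand response with arbitrary non-decreasing $L$-bit cost curves admits a universally truthful auction with expected ratio $1+\epsilon$ and fully polynomial expected running time. In the value-query model, such an auction can be made neither deterministic nor worst-case polynomial.

The results are theoretical, and the exponents in Theorem 3 are large. For agents with a single offer, the auctions of [2], [3] remain faster. It remains open how far the exponents can be reduced, and whether truthfulness in expectation permits worst-case polynomial time for general curves.
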